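# Lossless Equivariant Splitting: One mask is as good as ground truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant splitting trains a reconstruction network from the measurements of a single incomplete operator. Its guarantee assumes a rank condition, and it only concerns the part of the measurements given to the network. We show that, for subsampling masks, both restrictions can be removed at a vanishing cost. We construct a mask from short arithmetic progressions with one random common difference. With this mask, the splitting loss is an exactly unbiased estimate of the supervised loss. For every translation-invariant distribution of bounded images, observed with noise or at finite bit depth, its minimizer approaches the minimum mean squared error (MMSE) estimator based on *all* the measurements as the images grow. It also matches supervised reconstruction from independently sampled pixels. No low-dimensionality, locality or mixing is assumed. The proof rests on a new result: no monotone submodular function can distinguish random progressions from independent points, up to a vanishing error per point. Conversely, with a Bernoulli mask of density $\rho$, no method has a guarantee for all invariant distributions and bit depths once the split ratio exceeds $\rho$.

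## 1 Introduction

A linear imaging system returns measurements

$$y=Ax+\varepsilon,$$

where $x\in\mathbb R^n$ is the image, $A$ is a known matrix with fewer rows than columns, and $\varepsilon$ is noise. With enough ground truth, one can learn the MMSE estimator $\mathbb E\{x\mid y\}$. Self-supervised learning aims to reach the same estimator from measurements alone.

When the operator changes from image to image, this can be done by predicting one part of the measurements from another. Sechaud et al. (2025) brought this idea to a single operator with equivariant splitting (ES). If the image distribution is invariant to a group, one operator stands for all of its transforms. They show that ES learns the conditional mean given the *input part* of the measurements, provided that a certain matrix $Q$ has full rank.

This leaves open whether the rank condition can be met without losing information. For a mask, the condition requires the input to fit inside many translates of the mask. Random masks have small overlaps with their translates, so most measurements must be withheld. Periodic masks have large overlaps, but they suffer from aliasing.

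We show that this trade-off disappears in high dimension, for every invariant distribution. Our contributions are as follows.

1. We construct a single mask for which ES is exactly unbiased while the network receives almost all the measurements (Proposition 1).
2. We prove that the resulting estimator approaches the supervised MMSE estimator of the same mask, and performs as well as supervised reconstruction from Bernoulli masks (Theorem 1). This is the main result.
3. We prove that progressions with a random difference are as informative as independent samples for every monotone submodular function (Theorem 2).
4. We show that large overlaps are necessary for any method with a guarantee valid for all invariant distributions (Theorem 3).

## 2 Related work

**Measurement splitting.** Splitting losses (Yaman et al., 2020) recover conditional means when the masks vary enough across the dataset (Millard & Chiew, 2023; Daras et al., 2023). These analyses do not cover a fixed mask, whose missing entries are never used as targets (Xu et al., 2026). Tachella & Davies (2026) survey the area.

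**Learning from a single operator.** Chen et al. (2021) introduced invariance as a means of learning in the nullspace. Tachella et al. (2023) prove that generic operators identify low-dimensional signal sets invariant to a cyclic group, and observe that finitely many operators cannot identify general distributions.

Besides ES, the closest work is that of Walder et al. (2026). They obtain an exact loss from an input set that is invariant to a finite group and a supervision set whose transforms cover all coordinates. Proposition 1 adapts their covering and weighting argument, and the argument of ES, to nearly invariant inputs. Both works identify the minimizer as the conditional mean given the input. Our contribution is to bound what this input loses.

**Mathematical tools.** We use the I-MMSE identity (Guo et al., 2005) and a variant of the pinning argument of Montanari (2008). Lemma 1 is a standard Poisson interpolation; compare Calinescu et al. (2007) and Bayati et al. (2013). Lemma 2 uses a small set that borders almost every point. This idea is related to tribes (Ben-Or & Linial, 1985), niveau sets (Ruzsa, 1987) and the subsampling argument of Katz & Trevisan (2000). To our knowledge, Theorem 2 and its proof by nested sets of directions are new.

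## 3 Background

### 3.1 Subsampling and supervised baselines

Let $\mathcal G=\mathbb Z_N^d$. Images with $c$ channels are indexed by $\Omega=\mathcal G\times\{1,\dots,c\}$, and $n=|\Omega|$. The group acts on the first coordinate, and $(T_gx)_j=x_{j+g}$.

For $V\subseteq\Omega$, the matrix $A_V$ selects the entries in $V$. We write $y=x+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2I)$, so that the mask $V$ observes $y_V=A_Vy$. The best supervised error with this mask is

$$\operatorname{mmse}(V)=\frac1n\,\mathbb E\,\big\|x-\mathbb E\{x\mid y_V\}\big\|^2 .$$

Let $V_\rho$ be the Bernoulli mask, which keeps each entry independently with probability $\rho$, and put

$$e(\rho)=\mathbb E\operatorname{mmse}(V_\rho).$$

No method using Bernoulli masks of density $\rho$ can do better than $e(\rho)$, even with ground truth and a new mask for every image.

### 3.2 Equivariant splitting

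Following Sechaud et al. (2025), a reconstructor is *equivariant* if

$$f(y,AT_g)=T_g^{-1}f(y,A).\tag{1}$$

The MMSE estimator of an invariant distribution is an example. For an input operator $A_1$, their rank condition concerns the matrix $Q=\mathbb E_{g\mid A_1}\{(AT_g)^\top AT_g\}$.

For a mask $S\ne\Omega$ and an input $U\subseteq S$, this matrix is diagonal. It can be invertible only if the translates of $S$ that contain $U$ cover $\Omega$. In particular, it is necessary that

$$|U|\le\omega(S):=\max_{h\ne0}|S\cap(S+h)|.$$

The two obvious designs fail for opposite reasons.

**Bernoulli masks.** McDiarmid's inequality and a union bound give $\omega(V_\rho)=\rho^2n+O(\sqrt{n\log n})$ with high probability. The rank condition therefore fails at every split ratio above $\rho$. This includes the inpainting experiment of Sechaud et al., where $\rho=0.3$ and the split ratio is $0.8$.

**Periodic masks.** If $U$ is invariant to a subgroup $\mathcal H$, adding one entry per $\mathcal H$-orbit gives full rank. However, consider images that are constant on these orbits, with independent uniform signs. Then $\operatorname{mmse}(U)=1-|U|/n$, whereas $\operatorname{mmse}(S)=0$ and $e(\rho)=(1-\rho)^{|\mathcal H|}$.

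## 4 Method

We make a single assumption on the images.

**Assumption 1.** The distribution $p$ of $x$ is invariant to all $T_g$ and is supported on $\Sigma^\Omega$. Either $\Sigma=[-1,1]$ and $\sigma>0$, or $\Sigma\subset[-1,1]$ is finite with $|\Sigma|\ge2$ and $\sigma=0$.

We call $(\Sigma,\sigma)$ the observation model. Section 4.1 presents the mask and the loss, and Section 4.2 states their optimality. Section 4.3 gives the underlying combinatorial theorem, and Section 4.4 gives a converse. All proofs are in Appendix A.

### 4.1 Proposed mask and loss

**Definition 1 (progression mask).** Fix an integer $k\ge2$ and a density $\tau\in[0,1]$, and put $\ell=k^2$.

1. Draw $g$ uniformly from $\mathcal G$. Cut each cycle of $j\mapsto j+g$ into runs of $\ell$ consecutive entries and at most one shorter run. These runs are the *cells*.
2. Keep each cell independently with probability $\tau$. Their union is the input set $U=U_\tau$.
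3. Let $J$ contain the entries at positions $0,k,2k,\dots$ of every cell.

The mask is

$$S=J\cup\bigcup_{t=0}^{k-1}(U-tg).$$

It is drawn once and used for all images.

There are at most $n/\ell+n/\operatorname{ord}(g)$ cells, and $|J|\le n/k+n/\operatorname{ord}(g)$. Hence $|S\setminus U|\le 2n/k+kn/\operatorname{ord}(g)$. At most $q^{d+1}$ elements of $\mathcal G$ have order at most $q$, so $\mathbb E\{1/\operatorname{ord}(g)\}\to0$. For $N$ large in terms of $k$ and $d$, it follows that

$$\mathbb E|S\setminus U|\le 3n/k.\tag{2}$$

We use the $k$ splits $U-tg\subseteq S$. Define

$$\hat x^t=f(A_UT_{-tg}\,y,\;A_UT_{-tg}),\qquad q_i=\frac1k\,\#\{0\le t<k:\ i-tg\in S\},$$

and

$$\mathcal L(y_S,f)=\frac1{nk}\sum_{t=0}^{k-1}\Bigg[\sum_{j\in S}\frac{(\hat x^t_j-y_j)^2-\sigma^2}{q_{j+tg}}+2\sigma^2\sum_{j\in U-tg}\frac{\partial\hat x^t_j}{\partial y_j}\Bigg].\tag{3}$$

Without noise, this is the splitting loss with diagonal weights. The terms in $\sigma^2$ are those of Stein's (1981) unbiased risk estimate. When $\sigma>0$, we consider reconstructors that are Lipschitz in $y$.

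**Proposition 1.** For every realization of the mask, $q_i\ge1/k$ for all $i$. For every distribution satisfying Assumption 1 and every equivariant reconstructor,

$$\mathbb E\,\mathcal L(y_S,f)=\mathcal R(f):=\frac1n\,\mathbb E\|f(y_U,A_U)-x\|^2 .$$

Consequently, every minimizer satisfies $f^*(y_U,A_U)=\mathbb E\{x\mid y_U\}$ almost surely.

### 4.2 Optimality

Our main result states that the structure which makes the loss exact costs almost nothing.

**Theorem 1.** Fix $d$, the observation model, $\rho\in(0,1)$ and $0<\eta<1-\rho$. There exist $k$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $c$.

Draw $\tau$ uniformly from $[\rho+\eta/4,\rho+\eta/2]$, and then draw a progression mask $S$. Then $\mathbb E|S|\le(\rho+\eta)n$. For every distribution satisfying Assumption 1, the minimizer $f^*$ of the expected loss (3) satisfies

$$\frac1n\,\mathbb E\,\big\|f^*(y_U,A_U)-\mathbb E\{x\mid y_S\}\big\|^2\le\eta\tag{4}$$

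and

$$\mathbb E\,\mathcal R(f^*)\le e(\rho)+\eta.\tag{5}$$

The expectations include the draw of the mask.

Inequality (4) compares ES with the supervised optimum for the same operator, using all its measurements. Inequality (5) shows that this operator is itself as good as independent sampling. Neither the mask nor the constants depend on $p$.

The distribution may change with $N$, have entropy proportional to $n$, and contain dependencies of every order and range. This generality is the source of the difficulty. If reconstruction only needs a small window $W\subset\mathcal G$, the comparison in (5) is elementary. Except with probability $\ell^{d+1}|W|^2/N^d$, no translate of $W$ contains two entries of one cell, so $U$ is exactly Bernoulli in every window.

The theorem also applies to operators $A_SB$ whenever the fully sampled data $Bx$ satisfy Assumption 1, with the error measured on $Bx$. Examples include subsampled filter banks under translations, and sinograms subsampled ray by ray under rotations.

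### 4.3 Random progressions are as informative as independent samples

Call $F:2^\Omega\to\mathbb R$ a *rank function* if it is nondecreasing and submodular, $F(\emptyset)=0$, and $F(\{j\})\le1$ for all $j$. Matroid ranks are examples. So is $V\mapsto I(x;y_V)$, after normalization.

**Theorem 2.** Fix $d$ and the cell length $\ell$. For all sufficiently large $N$, all $c$, all $\tau\in[0,1]$ and every rank function $F$,

$$0\le\mathbb EF(V_\tau)-\mathbb EF(U_\tau)\le\Delta_N\,n,\qquad\Delta_N=(\log\log N)^{-1/11}.$$

All cells share one direction, which carries only $d\log_2N$ random bits. Once a few cells have been revealed, that direction is known, and later cells cannot be treated as fresh.

The proof instead uses sums of progressions in many directions, one of which is the true one. Such a set is a union of progressions in the true direction, so it gives a lower bound on their information. We reveal these sets in stages and shorten the list of directions at each stage. Earlier stages do not indicate which sublist comes next. This lets us compare each stage with independent sampling.

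### 4.4 Necessity of large overlaps

The failure of the rank condition for Bernoulli masks is not specific to splitting losses.

**Theorem 3.** Let $c=1$ and $\sigma=0$, and let $\Sigma$ consist of $2^b$ equispaced levels from $-1$ to $1$. For any $U\subseteq S\subsetneq\mathcal G$, there are invariant distributions $p_0,p_1$ on $\Sigma^{\mathcal G}$ such that:

1. the measurements $y_S$ have the same law under $p_0$ and $p_1$;
2. under both distributions, $\operatorname{mmse}(U)\le100\,n\,2^{\,n-b(|U|-\omega(S))}$;
3. every estimator based on $y_S$ has a mean squared error per pixel of at least $\frac17(1-|S|/n)$ under one of them.

By item 1, no amount of measurement data distinguishes the two cases. Take a Bernoulli mask with $\rho=0.3$, a split ratio of $0.8$ and 8-bit pixels. The supervised error from the input part alone is then at most $2^{-(0.2-o(1))n}$. Every self-supervised method has error at least $0.1-o(1)$ on one of the two distributions.

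## 5 Conclusion

One suitably drawn mask lets equivariant splitting reach supervised performance for every translation-invariant distribution, in the limit of large images. The loss is exact at every size. The withheld measurements and the structure of the mask have a vanishing cost.

The general comparison converges very slowly, so Theorem 1 does not give useful constants at ordinary image sizes. It also requires control of the mask. Finally, the distributions in Theorem 3 depend on the mask. That theorem excludes an analogue of Proposition 1 for Bernoulli masks. It leaves open whether one Bernoulli mask allows approximate learning of an arbitrary distribution fixed in advance.

## Appendix A. Proofs

We prove Proposition 1, then Theorem 2, then Theorem 1, and finally Theorem 3. Each auxiliary lemma precedes the theorem that uses it.

### A.1 Exactness of the loss

**Proof of Proposition 1.** If $i$ has position $s$ in its cell, then $i-tg\in J$ for $t=s\bmod k$. Hence $q_i\ge1/k$. If $i\in U$, then $i-tg\in S$ for all $0\le t<k$, so $q_i=1$.

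For $j\in S\setminus(U-tg)$, the noise $\varepsilon_j$ is independent of $(x,\hat x^t)$, which gives

$$\mathbb E(\hat x_j^t-y_j)^2-\sigma^2=\mathbb E(\hat x_j^t-x_j)^2 .$$

For $j\in U-tg$, the weight $q_{j+tg}$ equals one, and Gaussian integration by parts gives

$$\mathbb E\Big\{(\hat x_j^t-y_j)^2-\sigma^2+2\sigma^2\frac{\partial\hat x_j^t}{\partial y_j}\Big\}=\mathbb E(\hat x_j^t-x_j)^2 .$$

Put $(x',y')=(T_{-tg}x,T_{-tg}y)$, which has the same law as $(x,y)$. By (1), with $i=j+tg$,

$$\hat x^t_j-x_j=f(y'_U,A_U)_i-x'_i .$$

Each $i$ arises from exactly $kq_i$ pairs $(t,j)$ with $j\in S$. Summing yields $\mathbb E\mathcal L=\mathcal R(f)$.

The posterior mean is an equivariant reconstructor. For $\sigma>0$ it is Lipschitz, because its Jacobian is $\sigma^{-2}\operatorname{Cov}(x,x_U\mid y_U)$. It is therefore admissible, and it is the almost surely unique minimizer of $\mathcal R$. ∎

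### A.2 Random progressions

Write $F(B\mid W)=F(B\cup W)-F(W)$. For fixed $W$, this is a rank function of $B$, and in particular it is subadditive. For fixed $B$, it is nonincreasing in $W$. We also have $F(B)\le|B|$.

Consider a finite list of sets $B\subseteq\Omega$ with rates $\mu_B\ge0$. Repeated sets count as different members of the list. Take an independent $\operatorname{Poisson}(\mu_B)$ number of copies of each member, and let $\Pi(\mu)$ be their union. Member $B$ is absent with probability $e^{-\mu_B}$, so

$$\frac{\partial}{\partial\mu_B}\,\mathbb EF(\Pi(\mu))=\mathbb EF(B\mid\Pi(\mu)).\tag{6}$$

Integrating along $t\mu$ for $0\le t\le1$ gives

$$\sum_B\mu_B\,\mathbb EF(B\mid\Pi(\mu))\ \le\ \mathbb EF(\Pi(\mu))\ \le\ \sum_B\mu_BF(B).\tag{7}$$

For nonempty $R\subseteq\mathcal G$, let $\Pi(R,u)$ be obtained from the translates $(o+R)_{o\in\Omega}$, each with rate $u/|R|$. Then $\mathbb E|\Pi(R,u)|\le un$. We abbreviate $\Pi_w=\Pi(\{0\},w)$, which is the Bernoulli mask of density $1-e^{-w}$.

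**Lemma 1 (cutting sets increases information).** Let $\mu,\nu$ be the rates of two lists. Suppose that each member $B$ of the first is covered by a family $\mathcal C(B)$ of members of the second, and that

$$\sum_{B:\,C\in\mathcal C(B)}\mu_B\le\nu_C\quad\text{for all }C.$$

Then $\mathbb EF(\Pi(\mu))\le\mathbb EF(\Pi(\nu))$ for every rank function $F$.

**Proof.** Let $W_t$ be the union of independent copies of $\Pi((1-t)\mu)$ and $\Pi(t\nu)$. By (6),

$$\frac{d}{dt}\mathbb EF(W_t)=\sum_C\nu_C\,\mathbb EF(C\mid W_t)-\sum_B\mu_B\,\mathbb EF(B\mid W_t).$$

This is nonnegative, since $F(B\mid W_t)\le\sum_{C\in\mathcal C(B)}F(C\mid W_t)$. ∎

The next lemma is a partial converse. It is essential that its constants do not depend on the sizes of the sets $R_a$.

**Lemma 2.** Let $0<\theta<1/4$, $K\ge\theta^{-5}$, $0\le u\le\theta^3/K$ and $v=\theta^2$. Let $R_1,\dots,R_K\subseteq\mathcal G$ be nonempty sets whose sums $t_1+\dots+t_K$, with $t_a\in R_a$, are all distinct. For every rank function $F$,

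$$\frac1K\sum_{a=1}^K\mathbb EF(\Pi(R_a,u))\ \ge\ \frac uv\,\mathbb EF(\Pi_v)-4\theta un .$$

**Proof.** Let $X$ be the union of independent copies of the $K$ sets $\Pi(R_a,u)$, so that $\mathbb E|X|\le\theta^3n$. By (7) and submodularity, the left-hand side is at least $u\alpha$, where

$$\alpha=\frac1K\sum_a\frac1{|R_a|}\sum_{o\in\Omega}\mathbb EF(o+R_a\mid X).$$

*Step 1: a small set that borders most entries.* Let $B_a$ keep each element of $R_a$ independently with probability $1-\theta$, independently for different $a$. Independently of $X$, draw a Poisson process of tuples $(o,B_1,\dots,B_K)$ with intensity

$$\kappa\cdot(\text{counting measure on }\Omega)\otimes\operatorname{Law}(B_1,\dots,B_K),\qquad\kappa=\frac{\theta^3}{(1-\theta)^K\prod_a|R_a|}.$$

Let $Y$ be the union of the corresponding sets $o+B_1+\dots+B_K$. Then $\mathbb E|Y|\le\theta^3n$.

Say that a tuple *borders* $j$ if $j=o+t_1+\dots+t_K$, where $t_a\in R_a$ for every $a$ and $t_a\notin B_a$ for exactly one $a$. Because the sums are distinct, different choices of $(t_1,\dots,t_K)$ give different values of $o$. The number of tuples bordering $j$ is therefore Poisson with mean

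$$\kappa\prod_a|R_a|\cdot K\theta(1-\theta)^{K-1}\ \ge\ K\theta^4\ \ge\ 1/\theta .$$

This number is zero with probability at most $e^{-1/\theta}\le\theta$.

When it is nonzero, choose one bordering tuple uniformly. Its law is the normalized restriction of the intensity. Thus its exceptional index $a$ is uniform, the element $t=t_a$ is uniform in $R_a$, and its $a$-th set is a $(1-\theta)$-random subset of $R_a\setminus\{t\}$. Moreover, $Y$ contains the translate of this set by $j-t$. Submodularity gives

$$\mathbb EF(j\mid X\cup Y)\le\theta+\frac1K\sum_a\frac1{|R_a|}\sum_{t\in R_a}\mathbb EF\big(j\mid X\cup(j-t+(B_a\setminus\{t\}))\big),\tag{8}$$

where each $B_a$ on the right has its original law and is independent of $X$.

*Step 2: comparison with $\alpha$.* The event $\{t\in B_a\}$ is independent of $B_a\setminus\{t\}$. Hence, for each $o$ and $a$,

$$\begin{aligned}(1-\theta)\sum_{t\in R_a}\mathbb EF\big(o+t\mid X\cup(o+(B_a\setminus\{t\}))\big)&=\mathbb E\sum_{t\in B_a}F\big(o+t\mid X\cup(o+(B_a\setminus\{t\}))\big)\\&\le\mathbb EF(o+B_a\mid X)\\&\le\mathbb EF(o+R_a\mid X).\end{aligned}$$

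The first inequality follows by adding the elements of $o+B_a$ one at a time.

Put $\beta=\sum_j\mathbb EF(j\mid X\cup Y)\le n$. Summing (8) over $j$, with $o=j-t$, gives $\beta\le\theta n+\alpha/(1-\theta)$. Therefore $\alpha\ge\beta-2\theta n$.

*Step 3: comparison with independent sampling.* Take $\Pi_v$ independent of $X$ and $Y$. By (7),

$$\mathbb EF(\Pi_v)\le\mathbb EF(X\cup Y)+\mathbb EF(\Pi_v\mid X\cup Y)\le2\theta^3n+v\beta .$$

Thus $\beta\ge\mathbb EF(\Pi_v)/v-2\theta n$, and so $\alpha\ge\mathbb EF(\Pi_v)/v-4\theta n$. ∎

**Proof of Theorem 2.** The cases $\tau=0$ and $\tau=1$ are trivial. Otherwise put $r=-\log(1-\tau)$. Given $g$, the set $U_\tau$ is a Poisson union of cells, each with rate $r$. Cutting the cells into singletons, Lemma 1 gives $\mathbb EF(U_\tau)\le\mathbb EF(V_\tau)$.

For the other bound, let $\theta=(\log\log N)^{-1/10}$. If $\tau>1-\theta$, then $\mathbb EF(U_\tau)\ge F(\Omega)-\theta n$, and we are done. We may thus assume that $r\le\log(1/\theta)$. Set

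$$\lambda=\lceil\ell/\theta\rceil,\quad K=\lceil\theta^{-5}\rceil,\quad M=\lceil K\theta^{-4}\rceil,\quad r'=\frac r{1+\theta},\quad u=\frac{r'}M,\quad v=\theta^2 .$$

Then $u\le\theta^3/K\le v$.

*Step 1: auxiliary directions.* Let $D=K^M$ and $g_1=g$, and draw $g_2,\dots,g_D$ independently and uniformly. Let $\mathcal E$ be the event that the sums $\sum_it_ig_i$, with $0\le t_i<\lambda$, are all distinct.

For $0<|t|<\lambda$, an equation $tg_i=h$ has at most $\lambda^d$ solutions in $\mathcal G$. A union bound over differences of coefficient vectors gives

$$\mathbb P(\mathcal E^c)\le(2\lambda)^D\lambda^dN^{-d}.$$

Since $\log D=O(\theta^{-9}\log(1/\theta))=o(\log\log N)$, this probability is at most $\theta$ for large $N$. We condition on $\mathcal E$ until the last step. The directions remain exchangeable.

*Step 2: a less informative mask.* Define

$$P_i=\{0,g_i,\dots,(\lambda-1)g_i\},\qquad H_i=P_1+\dots+P_{K^{M-i}}\quad(1\le i\le M).$$

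Given the directions, draw the sets $W_i=\Pi(H_i,u)$ independently.

Each translate of $H_i$ is a union of $|H_i|/\lambda$ translates of $P_1$. Cutting all the $W_i$ in this way assigns a total rate of $Mu/\lambda=r'/\lambda$ to each translate of $P_1$.

Next, cover each translate of $P_1$ by the cells that it meets. A cell meets at most $\lambda+\ell\le(1+\theta)\lambda$ translates, so it receives a total rate of at most $r$. Two applications of Lemma 1 yield

$$\mathbb EF(W_1\cup\dots\cup W_M)\le\mathbb EF(\Pi(P_1,r'))\le\mathbb EF(U_\tau).\tag{9}$$

*Step 3: one stage.* With $\Pi_w$ independent of everything else, put

$$\psi_i(w)=\frac1n\,\mathbb EF(W_1\cup\dots\cup W_i\cup\Pi_w).$$

Fix $i\ge1$, and let $W=W_1\cup\dots\cup W_{i-1}\cup\Pi_w$. Divide the first $K^{M-i+1}$ directions into $K$ consecutive blocks of equal size. Let $R_a$ be the sum of the progressions in block $a$, so that $R_1=H_i$.

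Permuting the blocks preserves the law of the directions, and it leaves $H_1,\dots,H_{i-1}$ unchanged. Hence the law of $(W,R_a)$ does not depend on $a$, and

$$\psi_i(w)-\psi_{i-1}(w)=\frac1{nK}\sum_a\mathbb EF(\Pi(R_a,u)\mid W).$$

On $\mathcal E$, the sets $R_a$ have distinct sums. Condition on the directions and on $W$, apply Lemma 2 to $F(\,\cdot\mid W)$, and take expectations. The union of independent copies of $\Pi_w$ and $\Pi_v$ has the law of $\Pi_{w+v}$, so

$$\psi_i(w)\ge\Big(1-\frac uv\Big)\psi_{i-1}(w)+\frac uv\,\psi_{i-1}(w+v)-4\theta u.\tag{10}$$

*Step 4: iteration.* Iterating (10) gives

$$\psi_M(0)\ge\mathbb E\psi_0(vZ)-4\theta r',\qquad Z\sim\operatorname{Binomial}(M,u/v).$$

The variable $vZ$ has mean $r'$ and variance at most $\theta^2r'$. By (6), $\psi_0$ is 1-Lipschitz. Since $r-r'\le\theta r$,

$$\psi_M(0)\ge\psi_0(r)-\theta r-\theta\sqrt r-4\theta r\ge\frac1n\mathbb EF(V_\tau)-6\theta\log(1/\theta).$$

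Combine this with (9). Removing the conditioning on $\mathcal E$ costs at most $\theta n$. The total error is at most $7\theta\log(1/\theta)\,n$, which is below $\Delta_Nn$ for large $N$. ∎

### A.3 From information to reconstruction error

For the analysis, introduce a weak observation of the whole image,

$$z=\sqrt s\,x+\xi,\qquad\xi\sim\mathcal N(0,I),$$

with $\xi$ independent of everything else. Let $\operatorname{mmse}(V,s)$ be the normalized MMSE given $(y_V,z)$. It is nonincreasing in both arguments. Put

$$\iota_s(V)=\frac1nI(x;z\mid y_V).$$

The I-MMSE identity of Guo et al. (2005) states that $\frac d{ds}I(x;z)=\frac12\mathbb E\|x-\mathbb E\{x\mid z\}\|^2$ for square-integrable $x$. Applied conditionally on $y_V$, it gives $\iota_s(V)=\frac12\int_0^s\operatorname{mmse}(V,s')\,ds'$. Hence

$$\operatorname{mmse}(V,s)\le\frac2s\,\iota_s(V)\le\operatorname{mmse}(V)\le1.\tag{11}$$

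Let $L=\frac12\log(1+\sigma^{-2})$ if $\sigma>0$, and $L=\log|\Sigma|$ otherwise. Both $I(x;y_V)/L$ and $I(x;y_V\mid z)/L$ are rank functions of $V$. Indeed, adding an entry $j\notin V$ increases $I(x;y_V\mid z)$ by $h(y_j\mid y_V,z)-h(\varepsilon_j)$ in the noisy case, and by $H(x_j\mid x_V,z)$ in the noiseless case. These increments lie in $[0,L]$ and are nonincreasing in $V$. The same holds without $z$.

The chain rule gives

$$n\,\iota_s(V)=I(x;z)+I(x;y_V\mid z)-I(x;y_V).$$

Theorem 2 and (2) therefore imply, for large $N$,

$$|\mathbb E\iota_s(U_\tau)-\mathbb E\iota_s(V_\tau)|\le L\Delta_N,\qquad|\mathbb E\iota_s(S)-\mathbb E\iota_s(U_\tau)|\le3L/k.\tag{12}$$

The next lemma shows that a slightly denser mask can replace $z$.

**Lemma 3.** For every $\ell$ and $\delta>0$, there is $s=s(\ell,\delta)>0$, otherwise depending only on the observation model, with the following property. Partition $\Omega$ into cells of size at most $\ell$, and let $U_t$ keep each cell independently with probability $t$. For all $0\le\tau\le1-\delta$,

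$$\mathbb E\operatorname{mmse}(U_{\tau+\delta})\le\mathbb E\operatorname{mmse}(U_\tau,s)+\delta .$$

**Proof.** For a probability measure $\mu$ on $\Sigma^q$ with $q\le\ell$, let $\mathsf v_0(\mu)$ be its total variance. Let $\mathsf v_1(\mu)$ be its total MMSE when all $q$ entries are observed at noise level $\sigma$, and let $\mu^\sigma$ be the law of this observation.

Both functionals take values in $[0,\ell]$ and are weakly continuous. This is clear for $\mathsf v_0$, and $\mathsf v_1=0$ when $\sigma=0$. When $\sigma>0$, with $\varphi$ the noise density,

$$\mathsf v_1(\mu)=\int\|x\|^2\,d\mu-\int\frac{\|\int x\,\varphi(y-x)\,d\mu(x)\|^2}{\int\varphi(y-x)\,d\mu(x)}\,dy .$$

The last integrand is at most $\ell\max_{x\in\Sigma^q}\varphi(y-x)$, so dominated convergence applies.

The pairs $(\mu,\nu)$ with $\max_i|\mathsf v_i(\mu)-\mathsf v_i(\nu)|\ge\delta/2$ form a compact set. On this set, $\operatorname{KL}(\mu^\sigma\|\nu^\sigma)$ is lower semicontinuous. It is also positive, because $\mu\mapsto\mu^\sigma$ is injective. It is therefore bounded away from zero, and there is a finite $\Gamma=\Gamma(\ell,\delta)>0$ such that

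$$|\mathsf v_i(\mu)-\mathsf v_i(\nu)|\le\delta/2+\Gamma\operatorname{KL}(\mu^\sigma\|\nu^\sigma)\tag{13}$$

for $i=0,1$, all $q\le\ell$ and all $\mu,\nu$.

Since $y$ and $z$ are independent given $x$, adding a cell $C$ to $V$ decreases $n\iota_s(V)$ by $I(y_C;z\mid y_V)$. Differentiating in the selection probability gives

$$-\frac d{dt}\mathbb E\iota_s(U_t)=\frac1n\sum_C\mathbb E\,I(y_C;z\mid y_{U_t\setminus C}).$$

By (11), $0\le\iota_s\le s/2$. The right-hand side is therefore at most $s/(2\delta)$ for some $t\in[\tau,\tau+\delta]$. Fix this $t$.

Let $\nu_C$ be the law of $x_C$ given $y_{U_t\setminus C}$, and let $\mu_C$ be its law given $(y_{U_t\setminus C},z)$. Whether $C$ is selected is independent of $U_t\setminus C$. The expected error on $C$ is thus

$$\mathbb E\{(1-t)\,\mathsf v_0(\nu_C)+t\,\mathsf v_1(\nu_C)\}$$

without $z$. With $z$, it is the same expression in $\mu_C$. Moreover,

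$$\mathbb E\operatorname{KL}(\mu_C^\sigma\|\nu_C^\sigma)=\mathbb E\,I(y_C;z\mid y_{U_t\setminus C}).$$

Summing (13) over the at most $n$ cells yields

$$\mathbb E\operatorname{mmse}(U_t)-\mathbb E\operatorname{mmse}(U_t,s)\le\frac\delta2+\frac{\Gamma s}{2\delta}.$$

Take $s=\delta^2/\Gamma$. The claim follows because both expected errors are nonincreasing in $t$. ∎

**Proof of Theorem 1.** Choose the parameters in the following order:

$$\delta=\frac{\eta^2}{32},\qquad s_1=s(1,\delta),\qquad k=\Big\lceil\max\Big(\frac{6L}{\delta s_1},\frac6\eta\Big)\Big\rceil,\qquad s_2=s(k^2,\delta).$$

Take $N_0$ large enough that, for $N\ge N_0$, both (2) and Theorem 2 apply and $2L\Delta_N\le\delta\min(s_1,s_2)$. None of these choices depends on $p$ or $c$. By (2),

$$\mathbb E|S|\le(\rho+\eta/2+3/k)n\le(\rho+\eta)n .$$

Fix $\tau$. Apply Lemma 3 conditionally on $g$, and then use (11) and (12):

$$\begin{aligned}\mathbb E\operatorname{mmse}(U_\tau)&\le\mathbb E\operatorname{mmse}(U_{\tau-\delta},s_2)+\delta\\&\le\frac2{s_2}\mathbb E\iota_{s_2}(U_{\tau-\delta})+\delta\\&\le\frac2{s_2}\mathbb E\iota_{s_2}(V_{\tau-\delta})+2\delta\ \le\ e(\tau-\delta)+2\delta .\end{aligned}\tag{14}$$

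Proposition 1 gives $\mathcal R(f^*)=\operatorname{mmse}(U_\tau)$. Since $\tau-\delta\ge\rho$ and $e$ is nonincreasing, (5) follows.

In the other direction, use (11), (12) and Lemma 3 with singleton cells:

$$\begin{aligned}\mathbb E\operatorname{mmse}(S)&\ge\frac2{s_1}\mathbb E\iota_{s_1}(S)\\&\ge\frac2{s_1}\mathbb E\iota_{s_1}(V_\tau)-2\delta\\&\ge\mathbb E\operatorname{mmse}(V_\tau,s_1)-2\delta\ \ge\ e(\tau+\delta)-3\delta .\end{aligned}\tag{15}$$

Now average over $\tau$, which is uniform on an interval of length $\eta/4$. Since $0\le e\le1$, the integral of $e(\tau-\delta)-e(\tau+\delta)$ over this interval is at most $2\delta$. Subtracting (15) from (14) gives

$$\mathbb E\{\operatorname{mmse}(U)-\operatorname{mmse}(S)\}\le\frac{8\delta}\eta+5\delta\le\eta .$$

Since $U\subseteq S$, orthogonality of conditional expectations identifies the left-hand side with that of (4). ∎

### A.4 The converse

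**Proof of Theorem 3.** Let $Z=\mathcal G\setminus S$ and $\omega=\omega(S)$. Draw functions $\phi_j:\{0,1\}^Z\to\Sigma$, for $j\in\mathcal G$, with all their values independent and uniform. For $w\in\{0,1\}^{\mathcal G}$ and $t\in\mathcal G$, define

$$x(w,t)_j=\phi_{j+t}\big((w_{j-z})_{z\in Z}\big).$$

Given $\phi$ and $s\in\{0,1\}$, let $p_s$ be the law of $x(w,t)$ when $t$ is uniform and $w$ is an independent uniform vector of parity $s$. These laws are invariant, because $T_hx(w,t)=x(T_hw,t+h)$.

*Equal measurements.* Pixel $j$ reads $w_i$ exactly when $j\in Z+i$. Hence $x_S$ does not depend on $w_0$. Flipping $w_0$ exchanges the two parities, which proves item 1 for every $\phi$.

*Supervised recovery.* Fix two distinct pairs $(w,t)$ and $(w',t')$ with the same parity. We claim that their images agree on $U$ with probability at most $2^{-b(|U|-\omega)}$ over $\phi$.

- If $t=t'$, then $w$ and $w'$ differ in at least two positions $i\ne i'$. The arguments of $\phi_{j+t}$ differ for every $j\notin(S+i)\cap(S+i')$. This gives at least $|U|-\omega$ independent equations.
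- If $t\ne t'$, then at least $|U|-\omega$ entries $j\in U$ satisfy $j+t'-t\notin U$. For each of them, the function $\phi_{j+t'}$ occurs in no other equation.

Each of these equations holds with probability $2^{-b}$, which proves the claim.

By a union bound, $x_U$ fails to determine $(w,t)$ with probability at most $\pi=n2^{\,n-b(|U|-\omega)}$. Output the image when it is determined, and zero otherwise. This shows that $\mathbb E_\phi\operatorname{mmse}(U)\le\pi$ under each $p_s$. By Markov's inequality, item 2 fails with probability at most $1/50$.

*Self-supervised error.* Let $x\sim p_0$, and obtain $x'\sim p_1$ by flipping $w_0$. An estimator based on $y_S$ cannot distinguish them. Since $\|\hat x-x\|^2+\|\hat x-x'\|^2\ge\frac12\|x-x'\|^2$, the larger of its two risks is at least

$$\gamma(\phi)=\frac1{4n}\,\mathbb E_{w,t}\|x-x'\|^2 .$$

For $j\in Z$, the values $x_j$ and $x'_j$ are independent and uniform over the draw of $\phi$. The uniform law on $\Sigma$ has variance at least $1/3$, so $\mathbb E_\phi\gamma\ge|Z|/(6n)$. We always have $\gamma\le|Z|/n$. Hence

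$$\mathbb P\Big(\gamma\ge\frac{|Z|}{7n}\Big)\ge\frac16-\frac17=\frac1{42}>\frac1{50}.$$

Some choice of $\phi$ therefore satisfies all three items. ∎
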